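# The worst-case false discovery rate of the structure-adaptive Benjamini–Hochberg algorithm under independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The structure-adaptive Benjamini–Hochberg algorithm (SABHA) of Li and Barber learns p-value weights from the p-values above a threshold $\tau$. Their main theorem states that, for independent super-uniform nulls, its false discovery rate (FDR) at target level $\alpha$ is at most $\alpha(1+r/(1-\tau))$, where $r$ is the Rademacher complexity of the class of weights. We show that this statement is false and find its optimal replacement. For weights in $[1,1/\epsilon]$, we compute the worst-case FDR exactly, in the limit of many hypotheses, for all $\alpha,\tau,\epsilon$ and $r$. As $r\to0$ it tends to $\min\{1,\alpha\max(1,(1-\tau)/\epsilon)\}$, which can equal one. The original bound fails even for the total variation estimator proposed with the method. We also characterize the classes of weights that are asymptotically safe for every permitted learning rule, with $\tau$ and $\epsilon$ fixed. For uniform nulls, vanishing Rademacher complexity is necessary and sufficient for FDR control at all levels. For super-uniform nulls, exactly one more condition is needed: a quantity that we call the envelope number must tend to one. We evaluate or bound this number for grouped and ordered structures.

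## 1 Introduction

When many hypotheses are tested together, side information often suggests where the signals lie. Weighting the p-values is a simple way to use it, and learning the weights from the data can add power. Learned weights can also fit noise, so we would like to know how much flexibility is compatible with false discovery rate (FDR) control.

Li and Barber [9] proposed a general answer. Their procedure, SABHA, picks weights from a prespecified class $\mathcal X$, using only the p-values above a threshold $\tau$ and subject to a budget constraint. Their Theorem 1 states that if the null p-values are independent and super-uniform, then
$$
\mathrm{FDR}\le\alpha\Big(1+\frac{\mathrm{Rad}(\mathcal X)}{1-\tau}\Big),\tag{1}
$$
where $\mathrm{Rad}$ is the Rademacher complexity. (All references to [9] are to the arXiv version of September 2017.)

In this paper we ask what the best bound of this kind is. The following example shows that it must be weaker than (1).

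**Example.** Take $n=10^4$ hypotheses, $\alpha=0.05$ and $\tau=1/2$. The first $n/2$ are independent nulls, with $P_i=1/(2n)$ with probability $1/(2n)$ and $P_i=1$ otherwise. The others are non-nulls with $P_i=1/2$. Give weight 10 to the first index with $P_i\le\tau$ and weight 1 to the rest. This choice meets the requirements of SABHA, which we recall in Section 2.2. The class of such weights has complexity at most $n^{-1/2}+9/n$, so (1) promises $\mathrm{FDR}<0.052$. But whenever some null p-value is small, at least one discovery is made and all discoveries are false. Hence $\mathrm{FDR}\ge1-e^{-1/4}>0.22$.

For weights in $[1,1/\epsilon]$, our main result gives the exact limiting worst-case FDR over all classes of a given complexity. It shows that (1) holds up to an $O(1/n)$ term, with an optimal constant, when $\tau\ge\max\{1/2,1-\epsilon\}$, and fails for every other pair $(\tau,\epsilon)$. We then give upper and lower bounds for each individual class. These identify exactly which sequences of classes control the FDR asymptotically for all permitted rules.

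**Outline.** Section 2 reviews earlier work and defines the procedure. Section 3 states the main results, and Section 4 applies them to ordered, grouped and low total variation structure. The main proofs are in Section 5, followed by a discussion in Section 6. The calculations for Section 4 are in the Appendix.

## 2 Setting

### 2.1 Background: weights and FDR control

**Guarantees for weighted procedures.** The Benjamini–Hochberg (BH) procedure [2] controls the FDR for independent super-uniform nulls. So do its versions with fixed weights of mean one [6] and with a conservative estimate of the null proportion [15]. For weights learned within groups, asymptotic guarantees are given in [4, 7]. Finite-sample control is available for specially constructed weights, through cross-weighting with censoring [8] or through leave-one-out constructions [10, 11]. The bound (1) differs from these results in covering arbitrary fitting within a class, with no sample splitting.

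**Lower bounds.** Weighted BH is known to exceed its level when the weights vary with the number of rejections [12], are cross-fitted without censoring [8], or depend on the value of their own p-value [13]. Barber and Samworth [1] study the worst-case inflation for p-values that are valid only on average. None of these examples concerns the setting of (1). We know of no earlier counterexample to (1), and of no converse that applies to every class.

### 2.2 The procedure and its worst-case FDR

Fix $\alpha,\tau,\epsilon\in(0,1)$, and write
$$
\sigma=1-\tau,\qquad \tau_*=\min\{\tau,\sigma\},\qquad M=1/\epsilon,\qquad B_i=\mathbb 1\{P_i\le\tau\}.
$$
A *class* is a set $\mathcal X\subseteq[1,M]^n$ containing $\mathbf 1=(1,\dots,1)$. In the notation of [9], $\mathcal X=\mathcal Q_{\rm inv}$ and $x_i=1/q_i$. Its Rademacher complexity is
$$
\mathrm{Rad}(\mathcal X)=\frac1n\,\mathbb E\sup_{x\in\mathcal X}|\langle x,\xi\rangle|,\qquad \xi_i\overset{\rm iid}\sim\mathrm{Unif}\{\pm1\}.
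$$
A vector $x$ *meets the budget* at $P$ if
$$
\sum_{i=1}^n(1-B_i)x_i\le\sigma n .\tag{2}
$$
A *rule* is a measurable map $P\mapsto\hat x(P)\in\mathcal X$ that depends only on $(P_i\mathbb 1\{P_i>\tau\})_i$, and whose output either meets the budget or equals $\mathbf 1$. These are conditions (3) and (4) of [9].

Given a rule, SABHA finds the largest $k\ge0$, denoted $\hat k$, such that at least $k$ indices satisfy
$$
P_i\le(\alpha\hat x_ik/n)\wedge\tau .
$$
It rejects the $\hat k$ indices that satisfy this inequality at $k=\hat k$. The false discovery proportion (FDP) is the number of rejected nulls divided by $\hat k\vee1$, and the FDR is its mean.

Throughout, the null p-values $(P_i)_{i\in\mathcal H_0}$ are mutually independent and independent of the non-nulls. They are also super-uniform, meaning that their distribution functions satisfy $F_i(t)\le t$. These are the assumptions under which (1) is stated.

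Let $\mathrm{FDR}^*_\alpha(\mathcal X)$ be the supremum of the FDR over all rules, null sets and such distributions. Let $\mathrm{FDR}^{\rm u}_\alpha(\mathcal X)$ be the same supremum with exactly uniform nulls. Both are at least $\alpha$ when $\alpha\le\tau$, as is seen from BH under the global null.

## 3 False discovery results

### 3.1 The optimal bound in terms of complexity

Define
$$
\Psi_0=\max\Big\{1,\frac{1-\tau}{\epsilon}\Big\},\qquad r_*=\tau_*(M-1),\qquad 
\Psi(r)=\Psi_0+(M-\Psi_0)\min\Big\{1,\frac r{r_*}\Big\}.
$$

**Theorem 1.** *Let $\alpha,\tau,\epsilon\in(0,1)$.*

*(a) For every $n$ and every class $\mathcal X\subseteq[1,M]^n$,*
$$
\mathrm{FDR}^*_\alpha(\mathcal X)\le\alpha\Big(\Psi(\mathrm{Rad}(\mathcal X))+\frac{\Psi_0}{\sigma n}\Big).
$$

*(b) For every $r>0$,*
$$
\lim_{n\to\infty}\ \sup_{\mathcal X:\,\mathrm{Rad}(\mathcal X)\le r}\mathrm{FDR}^*_\alpha(\mathcal X)=\min\{1,\alpha\Psi(r)\}.
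$$

There are three regimes.

| Parameters | $\Psi(r)$ for $r\le r_*$ | Status of (1) |
|---|---|---|
| $\epsilon\ge1-\tau$, $\tau\ge1/2$ | $1+r/(1-\tau)$ | holds up to $\alpha/(\sigma n)$; constant is optimal |
| $\epsilon\ge1-\tau$, $\tau<1/2$ | $1+r/\tau$ | constant is too small |
| $\epsilon<1-\tau$ | $\dfrac{1-\tau}{\epsilon}+\dfrac{\tau r}{\tau_*(1-\epsilon)}$ | fails even as $r\to0$ |

If $\epsilon\le\alpha(1-\tau)$, there are classes whose complexity tends to zero and whose worst-case FDR tends to one. At the values $\tau=0.5$ and $\epsilon=0.1$ used in [9], we have $\Psi_0=5$. On the positive side, choosing $\tau\ge1-\epsilon$ gives $\Psi_0=1$, and so restores a useful guarantee for all super-uniform nulls.

### 3.2 Uniform nulls

For uniform nulls, Rademacher complexity does determine the excess FDR, and it does so for every class. The upper bound needs only the condition
$$
F_i(t)\le(t/\tau)F_i(\tau)\qquad\text{for all }t\in[0,\tau],\ i\in\mathcal H_0.\tag{3}
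$$
This is the uniform validity condition of Zhao, Small and Su [16], at the single threshold $\tau$.

**Theorem 2.** *Let $\alpha,\tau,\epsilon\in(0,1)$.*

*(a) If (3) holds, every rule satisfies $\mathrm{FDR}\le\alpha(1+\mathrm{Rad}(\mathcal X)/\tau_*)$.*

*(b) For every $r>0$,*
$$
\lim_{n\to\infty}\ \sup_{\mathcal X:\,\mathrm{Rad}(\mathcal X)\le r}\mathrm{FDR}^{\rm u}_\alpha(\mathcal X)=\min\{1,\ \alpha/\epsilon,\ \alpha(1+r/\tau_*)\}.
$$

*(c) There is a constant $C=C(\epsilon,\tau)$ such that, for $\alpha<\epsilon\tau$, $n\ge2$ and every class $\mathcal X$,*
$$
\mathrm{FDR}^{\rm u}_\alpha(\mathcal X)\ge\alpha\Big(1+\frac{\epsilon\,\mathrm{Rad}(\mathcal X)}{\max\{\tau,\sigma\}}-C\sqrt{\frac{\log n}n}\Big).
$$

Thus, for $\alpha<\epsilon\tau$, the worst-case excess FDR of any class with $\mathrm{Rad}(\mathcal X)\gg\sqrt{\log(n)/n}$ has exact order $\alpha\,\mathrm{Rad}(\mathcal X)$, with constants depending on $\epsilon$ and $\tau$.

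### 3.3 Super-uniform nulls

The example in Section 1 uses a null that seldom falls below $\tau$, but is tiny when it does. The rule can then give that null the largest weight available at its coordinate. Different nulls can be served by different vectors, because they are seldom small together. Rademacher complexity does not detect this ability.

To measure it, take disjoint sets $A,U\subseteq[n]$. They represent the nulls that are rarely small and the uniform nulls, respectively. Put
$$
\mathrm{cost}_{A,U}(x)=\frac1\sigma\sum_{i\in A}x_i+\sum_{i\in U}x_i,\qquad 
\mathcal X_{A,U}=\{x\in\mathcal X:\mathrm{cost}_{A,U}(x)\le n\}.
$$

**Definition 1.** The *envelope number* of $\mathcal X$ is
$$
\mathrm{Env}(\mathcal X)=\max_{A,U:\ \mathcal X_{A,U}\ne\emptyset}\ \frac1n\Big[\sum_{i\in A}\ \sup_{x\in\mathcal X_{A,U}}x_i+\sup_{x\in\mathcal X_{A,U}}\sum_{i\in U}x_i\Big].\tag{4}
$$

The first term, a sum of coordinatewise suprema, has the form of Shtarkov's sum in universal coding [14]. We always have $1\le\mathrm{Env}(\mathcal X)\le\Psi_0$. The lower bound comes from $U=[n]$. The upper bound holds because the bracket is at most $M|A|+n-|A|/\sigma$, and $|A|\le\sigma n$.

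**Theorem 3.** *There is a constant $C=C(\epsilon,\tau)$ such that every class $\mathcal X\subseteq[1,M]^n$, with $r=\mathrm{Rad}(\mathcal X)$, satisfies*
$$
1-e^{-\alpha\,\mathrm{Env}(\mathcal X)}-C\alpha\sqrt r\ \le\ \mathrm{FDR}^*_\alpha(\mathcal X)\ \le\ \alpha\,\mathrm{Env}(\mathcal X)+C\alpha\sqrt r .
$$
*The upper bound holds for all $\alpha\in(0,1)$, and the lower bound for $\alpha<\epsilon\tau$.*

Dividing by $\alpha$ and letting $\alpha\to0$ shows that the best constant $\Lambda$ in a guarantee "$\mathrm{FDR}\le\Lambda\alpha$ for all $\alpha$" is within $C\sqrt r$ of $\mathrm{Env}(\mathcal X)$.

**Corollary 1.** *Fix $\epsilon,\tau\in(0,1)$ and classes $\mathcal X_n\subseteq[1,M]^n$.*

*(a) $\limsup_n\mathrm{FDR}^{\rm u}_\alpha(\mathcal X_n)\le\alpha$ for every $\alpha$ if and only if $\mathrm{Rad}(\mathcal X_n)\to0$.*

*(b) $\limsup_n\mathrm{FDR}^*_\alpha(\mathcal X_n)\le\alpha$ for every $\alpha$ if and only if $\mathrm{Rad}(\mathcal X_n)\to0$ and $\mathrm{Env}(\mathcal X_n)\to1$.*

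Part (a) follows from Theorem 2. Part (b) follows from (a) and Theorem 3, since $1-e^{-\alpha s}>\alpha$ when $s>1$ and $\alpha$ is small.

## 4 Applications to specific structures

We now consider the three structures studied in [9]. We assume $\epsilon<1-\tau$, since otherwise every envelope number equals one. The proofs are in the Appendix.

### 4.1 Ordered structure

The class $\mathcal X_{\rm ord}=\{x:M\ge x_1\ge\dots\ge x_n\ge1\}$ has complexity $O(n^{-1/2})$ for fixed $\epsilon$ [9, Lemma 1].

**Proposition 1.** *Let $w>0$ solve $we^w=(M-1)/e$. As $n\to\infty$,*
$$
\sigma+\sigma w-o(1)\le\mathrm{Env}(\mathcal X_{\rm ord})\le1+\sigma w .
$$

The two bounds differ by $\tau$, and both grow like $(1-\tau)\log(1/\epsilon)$ as $\epsilon\to0$. Monotonicity therefore reduces the worst-case inflation from order $1/\epsilon$ to order $\log(1/\epsilon)$, but does not remove it.

### 4.2 Group structure

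Let $\mathcal X_{\rm group}$ consist of the vectors in $[1,M]^n$ that are constant on each of $d$ groups of equal size. For fixed $d$ and $\epsilon$, its complexity is $O(n^{-1/2})$ [9, Lemma 2].

**Proposition 2.** *If $\epsilon<1-\tau$ and $d$ is fixed, then as $n\to\infty$,*
$$
\mathrm{Env}(\mathcal X_{\rm group})\to\frac{1+(d-1)(1-\tau)}{1+(d-1)\epsilon}.
$$

The limit exceeds one as soon as $d\ge2$. At $\tau=0.5$ and $\epsilon=0.1$, it is about 1.36 for two groups and 3.79 for 24 groups.

### 4.3 Low total variation

The lower bounds so far use rules that we design. For total variation structure, the failure occurs with the estimator proposed in [9]. That estimator sets $\hat x_i=1/\hat q_i$, where $\hat q\in[\epsilon,1]^n$ maximizes
$$
\sum_i\big[(1-B_i)\log(\sigma q_i)+B_i\log(1-\sigma q_i)\big]\tag{5}
$$
subject to the budget and to a constraint on the edges of a graph. The constraint is either $\sum_{i\sim j}\mathbb 1\{q_i\ne q_j\}\le m$ or $\sum_{i\sim j}|q_i-q_j|\le m$.

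**Proposition 3.** *Let $\alpha<\epsilon$, and let $m=m_n\to\infty$ with $m=o(n)$. Consider graphs on $[n]$ of bounded degree, each having a set of $\lceil\tau n\rceil$ vertices with at most $m/2$ boundary edges. There are independent p-values with super-uniform nulls for which SABHA, with either version of the estimator (5), makes on the order of $m$ discoveries with probability tending to one, and*
$$
\mathrm{FDP}\to\alpha(1-\tau)/\epsilon\quad\text{in probability.}
$$

This covers the path with $m\to\infty$ and $m=o(\sqrt{n/\log n})$. It also covers the square grid with $4\sqrt n\le m=o(n/\log n)$. In both cases the complexity tends to zero [9, Lemma 3]. The estimator therefore attains the worst case $\alpha\Psi_0$ of Theorem 1. For $\alpha=0.05$, $\tau=0.5$ and $\epsilon=0.1$, its FDP converges to 0.25.

The null p-values in this construction come from exact tests of a rare Bernoulli event. Discrete p-values are the motivation given in [9] for allowing super-uniform nulls.

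## 5 Proofs of the main results

### 5.1 Two lemmas

For $i\in\mathcal H_0$, let $P^{i\to0}$ be $P$ with its $i$th entry set to zero. Write $p_i=F_i(\tau)\le\tau$ and $x_i^+=\hat x_i(P^{i\to0})$. Let $k_i\ge1$ be the number of rejections at $P^{i\to0}$. Both $x_i^+$ and $k_i$ are independent of $P_i$. Since $\hat x(P)=\hat x(P^{i\to0})$ when $B_i=1$,
$$
\mathbb E[B_i\hat x_i]=p_i\,\mathbb E x_i^+ .\tag{6}
$$
The first lemma is the standard leave-one-out calculation; see [3, 5].

**Lemma 1.** *Every rule satisfies*
$$
\mathrm{FDR}=\sum_{i\in\mathcal H_0}\mathbb E\Big[\frac{F_i((\alpha x_i^+k_i/n)\wedge\tau)}{k_i}\Big]\le\frac\alpha n\sum_{i\in\mathcal H_0}\mathbb Ex_i^+\le\alpha M .
$$
*The first inequality is an equality if the nulls are uniform and $\alpha<\epsilon\tau$.*

*Proof.* If $P_i>\tau$, then $i$ is not rejected. Otherwise the weights at $P$ and $P^{i\to0}$ agree, so $\hat k\le k_i$. Rejection of $i$ then implies $P_i\le(\alpha x_i^+k_i/n)\wedge\tau$. Conversely, under this inequality the same indices pass their thresholds at $k=k_i$ for both inputs. Hence $\hat k=k_i$ and $i$ is rejected. Integrating over $P_i$ gives the identity. The remaining claims follow from $F_i(t)\le t$ and $\alpha x_i^+k_i/n\le\alpha M$. ∎

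**Lemma 2** ([9, Lemma 4]). *If $Y_1,\dots,Y_n$ are independent and mean zero with $|Y_i|\le c$, then $\mathbb E\sup_{x\in\mathcal X}|\langle x,Y\rangle|\le cn\,\mathrm{Rad}(\mathcal X)$.*

This follows from Jensen's inequality, after coupling $Y$ to a Rademacher vector with $\mathbb E[c\xi\mid Y]=Y$. When we apply it, unspecified coordinates of $Y$ are zero.

**The gap in the proof of (1).** Section 5.2.1 of [9] treats $\hat x_i(P)$ as fixed given $P^{i\to0}$. In effect, this replaces $\mathbb Ex_i^+$ by $\mathbb E\hat x_i$ in Lemma 1. The two weights are only guaranteed to agree when $P_i\le\tau$, and that event can be rare.

### 5.2 Upper bounds (Theorems 1(a) and 2(a))

**Proof of Theorem 1(a).** Let $\gamma=(M-\Psi_0)/(M-1)$, which lies in $[\tau,1]$. For $i\in\mathcal H_0$, set $\lambda_i=\gamma p_i/\tau\in[0,1]$ and
$$
h_i=\frac\gamma\tau B_i+\frac{1-\lambda_i}{1-p_i}(1-B_i),\qquad 
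Y_i=\frac\gamma\tau B_i-\frac{\lambda_i}{1-p_i}(1-B_i).
$$
Then $\mathbb Eh_i=1$, $\mathbb EY_i=0$ and $|Y_i|\le\gamma/\tau_*$. By independence, $H=\sum_{i\in\mathcal H_0}h_ix_i^+$ has mean $\sum_{i\in\mathcal H_0}\mathbb Ex_i^+$. We claim that, pointwise,
$$
H\le\Psi_0(n+1/\sigma)+\sup_{x\in\mathcal X}|\langle x,Y\rangle| .\tag{7}
$$
Let $N=\sum_{i=1}^n(1-B_i)$.

*Case 1: $N\le\sigma n+1$.* Whether $\hat x$ meets the budget or equals $\mathbf 1$, we have $\sum_i(1-B_i)\hat x_i\le\sigma n+1$. We also have
$$
(1-\lambda_i)M+\lambda_i\le(\Psi_0/\sigma)(1-p_i),
$$
because both sides are affine in $p_i$ and the inequality holds at $p_i=0$ and $p_i=\tau$. If $B_i=1$, then $h_ix_i^+=Y_i\hat x_i$. If $B_i=0$, then $x_i^+\le M\hat x_i$ gives
$$
h_ix_i^+-Y_i\hat x_i=\frac{(1-\lambda_i)x_i^++\lambda_i\hat x_i}{1-p_i}\le\frac{\Psi_0}\sigma\,\hat x_i .
$$
Summing over $\mathcal H_0$ proves (7).

*Case 2: $N>\sigma n+1$.* No vector in $\mathcal X$ meets the budget at any $P^{i\to0}$, so every $x_i^+$ equals 1. Substitution shows that $h_i-1=(1-\tau/\gamma)Y_i$. Thus $H\le n+|\langle\mathbf 1,Y\rangle|$, which again gives (7).

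Taking expectations and applying Lemmas 1 and 2,
$$
\mathrm{FDR}\le\alpha\Big(\Psi_0+\frac{\Psi_0}{\sigma n}+\frac\gamma{\tau_*}\mathrm{Rad}(\mathcal X)\Big).
$$
Since $\gamma/\tau_*=(M-\Psi_0)/r_*$ and $\mathrm{FDR}\le\alpha M$, the result follows. ∎

**Proof of Theorem 2(a).** Lemma 1, (3) and (6) give
$$
\mathrm{FDR}\le\frac\alpha{\tau n}\,\mathbb E\sum_{i\in\mathcal H_0}B_i\hat x_i .
$$
On an enlarged probability space, choose independent $\mathrm{Bernoulli}(\tau)$ variables $\tilde B_i\ge B_i$ for $i\in\mathcal H_0$. Put $Y_i=(\tilde B_i-\tau)/(\tau\sigma)$, so that $|Y_i|\le1/\tau_*$. If $\hat x$ meets the budget, then
$$
\sum_{i\in\mathcal H_0}\frac{B_i\hat x_i}\tau-n\le\sum_{i\in\mathcal H_0}\hat x_i\Big(\frac{B_i}\tau-\frac{1-B_i}\sigma\Big)\le\langle\hat x,Y\rangle .
$$
If $\hat x=\mathbf 1$, the left side is at most $\sigma\langle\mathbf 1,Y\rangle\le|\langle\mathbf 1,Y\rangle|$. Lemma 2 completes the proof. ∎

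### 5.3 Matching constructions (Theorems 1(b) and 2(b))

Section 5.2 and Lemma 1 give the upper limits. For the lower limits, choose $\theta_1,\theta_2,\theta_3\ge0$ with sum one and $\theta_1r_*<r$. Set
$$
\psi=M\theta_1+\sigma M\theta_2+\theta_3 .
$$
The possible values of $\psi$ form an interval that contains 1 and has supremum $\Psi(r)$. If we require $\theta_2=0$, the supremum is $\min\{M,1+r/\tau_*\}$. It therefore suffices, whenever $\alpha\psi<1$, to obtain an FDR arbitrarily close to $\alpha\psi$ from below, using uniform nulls if $\theta_2=0$.

**The p-values.** Fix a small $\eta\in(0,\tau)$. Take three disjoint blocks $I_1,I_2,I_3$ of independent nulls, of sizes
$$
\lfloor(1-\eta)\theta_1n\rfloor,\qquad\lfloor(1-\eta)\sigma\theta_2n\rfloor,\qquad\lfloor(1-\eta)\theta_3n\rfloor .
$$
On $I_1\cup I_3$ the p-values are uniform. On $I_2$, draw uniform variables and replace those exceeding $\eta$ by 1. All other hypotheses are non-null, with $P_i=\tau$. The fraction of p-values above $\tau$ converges in probability to a number
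$$
\ell\in[(1-\eta)^2\sigma,\ (1-\eta)\sigma].
$$
We take $\eta$ small enough that $1-\ell<\tau/\alpha$.

**The class.** If $\tau\le1/2$, let $c=\mathbf 1$. Otherwise let $c$ equal $M$ on $I_1$ and 1 elsewhere. Let $\mathcal X$ consist of $\mathbf 1$ and all vectors in $\{1,M\}^n$ within Hamming distance $(\theta_1\tau_*+2\eta)n$ of $c$. Then
$$
\mathrm{Rad}(\mathcal X)\le(M+1)/\sqrt n+(M-1)(\theta_1\tau_*+2\eta),
$$
which is less than $r$ for small $\eta$ and large $n$.

**The rule.** Propose weight $M$ for those $i\in I_1\cup I_2$ with $B_i=1$, and weight 1 elsewhere. Use the proposal if it lies in $\mathcal X$ and meets the budget. Otherwise use $\mathbf 1$.

The proposal is within distance $(\theta_1\tau_*+\eta+o_P(1))n$ of $c$. Its budget sum is $(\ell+o_P(1))n$, and $\ell<\sigma$. So, with probability tending to one, the proposal is accepted at every input $P^{i\to0}$. On this event, $x_i^+=M$ on $I_1\cup I_2$ and $x_i^+=1$ on $I_3$.

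**The FDR.** Only p-values at most $\tau$ can be rejected. Hence $\max_ik_i<\tau n/\alpha$ with probability tending to one. In that case no non-null is rejected at any $P^{i\to0}$, since the non-nulls have weight 1. The Glivenko–Cantelli theorem on each block now gives, uniformly in $i$,
$$
k_i\le1+\alpha\psi k_i+o_P(n).
$$
As $\alpha\psi<1$, we get $\max_ik_i=o_P(n)$. With probability tending to one, every threshold in Lemma 1 therefore lies in $[0,\eta]$, where $F_i(t)=t$. Thus
$$
\mathrm{FDR}\ge\frac\alpha n\big(M|I_1|+M|I_2|+|I_3|\big)-o(1)=(1-\eta)\alpha\psi-o(1).
$$
Letting $\eta\to0$ finishes the proof. ∎

### 5.4 A lower bound for every class (Theorem 2(c))

We first find a rule that overfits by the full Rademacher complexity while using a nearly constant amount of budget. We then choose the null set so that the budget is almost exhausted. Write $r=\mathrm{Rad}(\mathcal X)$ and $\delta=\sqrt{\log(n)/n}$. Implied constants depend only on $\epsilon$ and $\tau$.

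**Fixing the mean weight.** Partition $\mathcal X$ into at most $n$ nonempty slices $\mathcal X^j$, on each of which $\bar x=n^{-1}\sum_ix_i$ varies by at most $M/n$. The two variables $g_j^\pm=\sup_{x\in\mathcal X^j}\pm\langle x,\xi\rangle/n$ have a common mean $\rho_j\ge0$. By the bounded differences inequality, each is subgaussian with variance proxy $M^2/n$. Hence
$$
r=\mathbb E\max_{j,\pm}g_j^\pm\le\max_j\rho_j+O(\delta).
$$
In a slice with largest $\rho_j$, choose $x=x(\xi)$ attaining $g_j^+$ to within $1/n$. Then $\rho=\mathbb E\langle x,\xi\rangle/n$ satisfies $\rho\ge r-O(\delta)$.

**Coupling to the data.** Given $\xi$, draw independent indicators $B_i$ with success probabilities $\tau+\tau_*\xi_i$. Marginally they are i.i.d. $\mathrm{Bernoulli}(\tau)$. Define
$$
a=\frac1{\sigma n}\mathbb E\sum_i(1-B_i)x_i,\qquad b=\frac1{\tau n}\mathbb E\sum_iB_ix_i .
$$
Both lie in $[1,M]$, and $b-a=\tau_*\rho/(\tau\sigma)=\rho/\max\{\tau,\sigma\}$.

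**Choosing the nulls.** Independently of everything else, put each index in $\mathcal H_0$ with probability $\theta=1/(a+K\delta)$, where $K$ is chosen below. Given $\xi$, the variable
$$
V=\frac1{\sigma n}\sum_{i\in\mathcal H_0}(1-B_i)x_i
$$
has mean $\theta(\bar x-\tau_*\langle x,\xi\rangle/(\sigma n))$. Hoeffding's inequality and the concentration of $g_j^+$ show that $V\le\theta a+K_0\delta$ with probability $1-O(1/n)$. Here $K_0$ does not depend on $K$.

Take $K=(M+1)K_0$. We may assume $K\delta\le1$, since otherwise the claim is trivial for large $C$. Then $\theta a\le1-K_0\delta$, so $V\le1$ with probability $1-O(1/n)$.

**The rule.** Realize $B_i$ as $\mathbb 1\{W_i\le\tau\}$ for i.i.d. uniform $W_i$, and generate $\xi$ from $B$ using independent auxiliary randomness. Set $P_i=W_i$ for the nulls and $P_i=0$ otherwise. Use the weights $x(\xi)$ if they meet the budget, which for these p-values means $V\le1$. Otherwise use $\mathbf 1$.

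Condition on $\mathcal H_0$, the auxiliary randomness and the non-null $W_i$. This gives a deterministic rule applied to independent uniform nulls. By Lemma 1 and (6), the average of these conditional FDRs is
$$
\frac\alpha{\tau n}\mathbb E\sum_{i\in\mathcal H_0}B_i\hat x_i\ge\alpha\big(\theta b-O(1/n)\big)\ge\alpha\Big(1+\frac{b-a}a-O(\delta)\Big).
$$
Since $1\le a\le M$, we have $(b-a)/a\ge\epsilon r/\max\{\tau,\sigma\}-O(\delta)$. The supremum $\mathrm{FDR}^{\rm u}_\alpha(\mathcal X)$ is at least this average. ∎

### 5.5 The envelope bounds (Theorem 3)

Put $\eta=\sqrt r$. We may assume $\eta<\sigma$, since otherwise both bounds are trivial for large $C$. As $\mathbf 1\in\mathcal X$, we have $1/n\le r\le\eta$.

For $\beta>0$, define $E(\beta)$ as in (4), but with the constraint $\mathrm{cost}_{A,U}(x)\le\beta n$. Thus $E$ is nondecreasing, $0\le E\le M$, and $E(1)=\mathrm{Env}(\mathcal X)$. Equivalently, $E(\beta)$ is the supremum of the *value*
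$$
S_A+S_U=\frac1n\sum_{i\in A}x_i^{(i)}+\frac1n\sum_{i\in U}x_i^{(0)}
$$
over all $A,U$ and all *witnesses* $x^{(i)}\in\mathcal X$, $i\in A\cup\{0\}$, of cost at most $\beta n$.

**Lemma 3.** *For $0<\beta'\le\beta$,*
$$
E(\beta')\ge\frac{\beta'-\eta/\sigma}\beta\,E(\beta)-M\eta .
$$

*Proof.* Let $\theta=(\beta'-\eta/\sigma)/\beta$, which we may assume is positive. Take $A,U$ and witnesses for $\beta$. Retain each index independently with probability $\theta$, obtaining $A',U'$. By Lemma 2 and Markov's inequality, with probability at least $1-\eta$,
$$
\mathrm{cost}_{A',U'}(x)\le\theta\,\mathrm{cost}_{A,U}(x)+\eta n/\sigma\qquad\text{for all }x\in\mathcal X .
$$
On this event the witnesses have cost at most $\beta'n$, so their new value is at most $E(\beta')$. The new value is always at most $M$, and its mean is $\theta$ times the old value. ∎

**Upper bound.** Fix a rule and a distribution. Let $A=\{i\in\mathcal H_0:p_i\le\eta\}$ and $U=\mathcal H_0\setminus A$. By (6) and Lemma 2,
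$$
\sum_{i\in U}\mathbb E[x_i^+-\hat x_i]=\mathbb E\sum_{i\in U}\hat x_i(B_i/p_i-1)\le nr/\eta=\eta n .\tag{8}
$$
The event
$$
G=\Big\{\sup_{x\in\mathcal X}\Big|\sum_{j\in\mathcal H_0}(B_j-p_j)x_j\Big|\le\eta n\Big\}
$$
has probability at least $1-\eta$. On $G$, any $x\in\mathcal X$ that meets the budget at $P$, or at some $P^{i\to0}$, satisfies
$$
\sigma\,\mathrm{cost}_{A,U}(x)\le\sum_{j\in\mathcal H_0}(1-p_j)x_j+M\eta n\le\sigma n+M+\eta n+M\eta n .
$$
Its cost is therefore at most $\beta n$, where $\beta=1+(2M+1)\eta/\sigma$. It follows that on $G$,
$$
\sum_{i\in A}x_i^++\sum_{i\in U}\hat x_i\le nE(\beta).\tag{9}
$$
Indeed, if $\mathbf 1$ has cost at most $\beta n$, then so do $\hat x(P)$ and all the $\hat x(P^{i\to0})$, and they serve as witnesses. If not, no vector meets any of these budgets. All the weights then equal 1, and the left side is at most $n\le nE(\beta)$.

Off $G$, the left side of (9) is at most $Mn$. Combining this with (8) and Lemma 1 gives
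$$
\mathrm{FDR}\le\alpha\big(E(\beta)+(M+1)\eta\big).
$$
By Lemma 3, $E(\beta)\le E(1)+O(\eta)$, as required.

**Lower bound.** Take $A,U$ and witnesses for $\beta=1-\eta/\sigma$. Let $\mathcal H_0=A\cup U$, and choose independent p-values as follows:

- For $i\in A$, put $t_i=\alpha x_i^{(i)}/n$. Let $P_i=t_i$ with probability $t_i$, and $P_i=1$ otherwise.
- For $i\in U$, let $P_i$ be uniform.
- For non-nulls, let $P_i=\tau$. Since $\alpha M<\tau$, these are never rejected.

The rule proposes $x^{(i)}$ for the first $i\in A$ with $B_i=1$, or $x^{(0)}$ if there is none. It uses $\mathbf 1$ instead if the proposal fails the budget. Let
$$
G=\Big\{\sup_{x\in\mathcal X}\Big|\sum_{j\in U}(B_j-\tau)x_j\Big|\le\eta n\Big\}.
$$
This event has probability at least $1-\eta$ and is independent of $(P_i)_{i\in A}$. On $G$ every witness meets the budget, because
$$
\sum_j(1-B_j)x_j\le\sigma\,\mathrm{cost}_{A,U}(x)+\eta n\le\sigma n .
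$$

Let $\pi=\prod_{i\in A}(1-t_i)\le e^{-\alpha S_A}$. If some p-value in $A$ is small and $G$ holds, the first such index is rejected and the FDP equals one. If none is small, then on $G$ we have $x_i^+=x_i^{(0)}$ for all $i\in U$. Lemma 1, applied conditionally on $(P_i)_{i\in A}$, then gives a conditional FDR of at least $(1-\eta)\alpha S_U$. Therefore
$$
\mathrm{FDR}\ge(1-\eta)\big(1-\pi(1-\alpha S_U)\big)\ge(1-\eta)\big(1-e^{-\alpha(S_A+S_U)}\big).
$$
Take the supremum over $A,U$ and the witnesses. Lemma 3 gives $E(1-\eta/\sigma)\ge E(1)-O(\eta)$. The map $s\mapsto1-e^{-\alpha s}$ is $\alpha$-Lipschitz and at most $\alpha M$ on $[0,M]$, so the stated bound follows. ∎

## 6 Discussion

We have determined the best asymptotic FDR guarantee for SABHA under independence in terms of Rademacher complexity. For uniform nulls, the principle proposed by Li and Barber is correct and has a converse for every class. Their inequality holds as stated in that case when $\tau\ge1/2$, which includes their simulations. For general super-uniform nulls, low complexity is not enough, and the envelope number measures the remaining inflation. Either condition (3) or the choice $\tau\ge1-\epsilon$ removes this effect.

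Our examples are worst cases, and we do not suggest that they describe typical data. They do not contradict Theorem 2 of [9], whose bound includes the probability of making fewer than $cn$ discoveries. For ordered and grouped weights, our lower bounds concern the class as a whole and leave open the behavior of the particular estimators in [9]. It also remains to find the exact worst-case FDR of a general low-complexity class at a fixed level $\alpha$. Theorem 3 determines it up to an error of order $\alpha^2+\alpha\sqrt r$.

## A Calculations for the three structures

Write $L=M-1$. Given $A,U$ with $\mathcal X_{A,U}\neq\emptyset$, let $c_i=1/(\sigma n)$ on $A$, $c_i=1/n$ on $U$, and $c_i=0$ elsewhere. Put $s=1-\sum_ic_i\ge0$. The cost constraint becomes
$$
\sum_ic_i(x_i-1)\le s .
$$

### A.1 Ordered structure

*Proof of Proposition 1.* Let $y_i=c_1+\dots+c_i$. For a feasible nonincreasing vector, $(x_i-1)y_i\le s$. Hence $x_i\le f(y_i)$ for $i\in A\cup U$, where $f(y)=1+\min\{L,s/y\}$. Also,
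$$
\sum_{i\in U}c_ix_i\le\sigma\sum_{i\in U}c_if(y_i)+\tau,
$$
because the left side is at most both $\sum_{i\in U}c_if(y_i)$ and 1. Since $f$ is nonincreasing, the objective in (4) is at most
$$
\tau+\sigma\sum_{i\in A\cup U}c_if(y_i)\le\tau+\sigma\int_0^{1-s}f(y)\,dy .
$$
If $0<s\le L(1-s)$, the integral equals $1+s\log(L(1-s)/s)$. Otherwise it is at most 1.

With $u=(1-s)/s$, the second term is $\log(Lu)/(1+u)$. At its maximizer, $\log(Lu)=1+1/u$. The maximum is therefore $w=1/u$, where $we^w=L/e$. This proves the upper bound.

For the lower bound, take the maximizing $s$, let $U=\emptyset$, and let $A$ consist of the first $\lfloor\sigma(1-s)n\rfloor$ indices. For $i\in A$, the vector equal to $f(y_i)$ on the first $i$ coordinates and 1 afterward is feasible. The resulting values are Riemann sums converging to $\sigma(1+w)$. ∎

### A.2 Group structure

*Proof of Proposition 2.* Let $S=M(1+(d-1)\sigma)/(M+d-1)$ be the claimed limit. Since $\epsilon<\sigma$, we have $1\le S\le\sigma M$.

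Let $y_k$ be the sum of the $c_i$ over group $k$, and ignore groups with $y_k=0$. A feasible vector has value $1+z_k$ on group $k$, with $0\le z_k\le L$ and $\sum_ky_kz_k\le s$. In particular, $z_k\le e_k:=\min\{L,s/y_k\}$. Choose $z$ to maximize the $U$ term in (4). The objective is then at most
$$
\sum_ky_k\max\{\sigma(1+e_k),\,1+z_k\}.
$$
Pool the groups in which the second entry is larger. If their total mass is $y$, they contribute at most $y+\min\{Ly,s\}$. Each remaining group contributes $\sigma(y_k+\min\{Ly_k,s\})$. So the objective is at most
$$
\sum_{j=1}^d\omega_j\big(y_j'+\min\{Ly_j',s\}\big),\qquad\omega=(1,\sigma,\dots,\sigma),\tag{10}
$$
for some $y_j'\ge0$ summing to $1-s$. Here we pad with zeros as needed, and raise one coefficient from $\sigma$ to 1 if the pool is empty.

Set $\mu_j=(S/\omega_j-1)/L\in[0,1]$, and use $\min\{Ly_j',s\}\le\mu_jLy_j'+(1-\mu_j)s$. We have
$$
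\omega_j(1+\mu_jL)=S,\qquad\sum_j\omega_j(1-\mu_j)=\frac{M\sum_j\omega_j-dS}L=S .
$$
Thus (10) is at most $S(1-s)+Ss=S$.

For the lower bound, let $U$ contain $\lfloor n/(M+d-1)\rfloor$ indices of the first group. Let $A$ contain $\lfloor\sigma n/(M+d-1)\rfloor$ indices of each other group. Giving weight $M$ to any one group and weight 1 to the others is feasible. The objective is therefore $M(|A|+|U|)/n$, which tends to $S$. ∎

### A.3 Low total variation

*Proof of Proposition 3.* Let $\Delta\ge1$ bound the degrees, and put $\nu=m/(4\Delta)$ and $t=\nu/n$. Declare the given $\lceil\tau n\rceil$ vertices non-null. Give
$$
J=\big\lceil(\epsilon/\alpha-\sigma)\nu+\nu^{3/4}\big\rceil=o(n)
$$
of them p-value 0, and give the others p-value $\tau$. Independently, each of the $\lfloor\sigma n\rfloor$ nulls equals $t$ with probability $t$, and equals 1 otherwise. The number of small nulls is $T=\sigma\nu+O_P(\sqrt\nu)$.

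Over $[\epsilon,1]^n$, the unique maximizer of (5) has $q_i=\epsilon$ when $B_i=1$ and $q_i=1$ otherwise. It meets the budget, since at most $\sigma n$ p-values exceed $\tau$. It changes value across at most $m/2+\Delta T$ edges, and this is at most $m$ with probability tending to one. On that event it is the constrained maximizer for both total variation classes.

With probability tending to one, $J+T\ge\epsilon\nu/\alpha$. This says that $t\le\alpha M(J+T)/n$, so the $J$ zeros and all $T$ small nulls are rejected. On the other hand, $\hat k\le\lceil\tau n\rceil+T$ and $\alpha M<1$. Hence, with probability tending to one, no p-value equal to $\tau$ is rejected. On these events,
$$
\hat k=J+T=(\epsilon/\alpha+o_P(1))\nu,\qquad\mathrm{FDP}=\frac T{J+T}=\frac{\alpha\sigma}\epsilon+o_P(1).\qquad∎
$$
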